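# Sharp limits of multiplicative structural mean models for instrumented difference-in-differences with constant effect and trend

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument for difference-in-differences may have a direct effect on the outcome, provided that this effect is stable over time. On the additive scale the direct effect cancels. We show that on the multiplicative scale it can determine how much data are needed. We consider a binary exposure, a constant exposure effect and time trend, $p$ baseline covariates, and a randomized binary instrument of known direction and strength at least $\kappa$, with $\kappa$ small. The direct effect is $s$-Hölder and the other nuisance functions are $\alpha$-Hölder, where $0\le\alpha\le s\le1$ and $s\notin\{0,p/4\}$. Treating $\kappa$ and the smoothness as known, we find the minimax error up to constants.

When $\alpha<s$, $s+\alpha<p/2$ and the trend is unknown, this error has a jump. Below a constant multiple of $\kappa^{-1-p/\{2(s+\alpha)\}}$ observations, no procedure can reliably tell a risk ratio of $e$ from one of $1/e$. At a larger constant multiple, the error is already a positive power of $\kappa$. The jump comes from choosing between two roots of a quadratic equation. It disappears if two values may be reported, which is as good, in rate, as knowing that there is no trend.

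## 1 Introduction

Unmeasured confounding is a central difficulty in observational studies of treatment effects. Instrumental variable methods address it with a variable that moves the exposure and has no other path to the outcome. Common candidates, such as region or provider preference, often do have such a path. The instrumented difference-in-differences design of Ye et al. (2023) permits one if its effect is the same at two time points.

Vo et al. (2024) extended this design to counts and rare binary outcomes, using multiplicative structural mean models (Robins, 1994). They derived a conditional moment restriction and proposed estimators with $\sqrt n$ asymptotics. They also observed that their equation is quadratic when the exposure is binary and there are no covariates. Le, Sbidian and Vo (2026) adapted the approach to case-control sampling. This theory describes an estimator near the causal root, but does not say how many observations are needed to find that root.

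Related difficulties are known for ordinary instruments. Burgess et al. (2014) documented multiple solutions of structural mean model equations, and Domínguez and Lobato (2004) showed that finitely many instrument functions can lose identification. Mikusheva and Sun (2022) found the consistency threshold for linear models with many weak instruments. Wang, Chan and Ye (2025) treated many weak nonlinear moments, including multiplicative structural mean models, assuming that the moment equations identify the parameter globally. That assumption can fail in the present design.

In this paper, we determine how far any estimator can improve on those of Vo et al., in the simplest version of their model that has covariates. The effect and trend are constant, the instrument is randomized with known direction, and the nuisance functions have known Hölder exponents of at most one. One critical exponent is excluded. We make three contributions.

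First, we find the minimax error when the trend is known to be absent. Besides the familiar term $1/(\kappa\sqrt n)$, it contains a nonparametric term caused by the direct effect of the instrument. The additive model has no such term.

Second, we show that when the trend is unknown, the same rate is optimal for a list of two values. A single estimate attains it above an explicit sample size, and below that size has no better guarantee than ignoring the data. To our knowledge, no earlier result gives this threshold or the separation between one and two reported values.

Third, we show that the lower bounds hold under simple causal mechanisms. The outcome is rare and binary, no unmeasured variable modifies the risk ratio, and the instrument raises the exposure trend by exactly $\kappa$ at every level of the covariates and of the confounder.

The lower bounds use random sign perturbations in the manner of Robins et al. (2009), and group nearby design points as in Shen et al. (2020). The upper bounds use leave-one-out quadratic forms, as in Angrist, Imbens and Krueger (1999) and Antoine and Lavergne (2014). Reporting a short list is an idea from list-decodable estimation (Charikar, Steinhardt and Valiant, 2017). Proofs are in the Supplementary Materials.

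## 2 Additive structural mean models: a benchmark

We observe $n$ independent copies of $O=(X,Z,D_0,Y_0,D_1,Y_1)$. Here $X\in[0,1]^p$ is a vector of baseline covariates and $Z$ is a binary instrument. The exposure and outcome at time $t$ are $D_t\in\{0,1\}$ and $Y_t\ge0$. The potential outcomes $Y_t^d$ satisfy $Y_t=Y_t^{D_t}$. Fix a constant $L\ge100$ and an error probability $\delta\in(0,1/4]$.

**Assumption 1 (Design).** $Z$ is independent of $X$, with $P(Z=1)=1/2$. The vector $X$ has an unknown density bounded by $L$, and $E(Y_t^2\mid X,Z)\le L$.

The additive model with a constant effect $\beta\in[-1,1]$ implies
$$E\{Y_1-Y_0-\beta(D_1-D_0)\mid X,Z\}=m(X).$$
Suppose that $Z$ raises $E(D_1-D_0\mid X,Z)$ by at least $\kappa$. Then $(2Z-1)\{Y_1-Y_0-\beta(D_1-D_0)\}$ has mean zero, while $(2Z-1)(D_1-D_0)$ has mean at least $\kappa/2$. By Chebyshev's inequality, the Wald estimator of Ye et al. (2023), computed without $X$ and truncated to $[-1,1]$, has error at most $C/(\kappa\sqrt n)$ with probability at least $1-\delta$.

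A sample of order $\kappa^{-2}$ therefore suffices for any fixed accuracy, however the direct effect of $Z$ depends on $X$.

## 3 Multiplicative structural mean models

### 3.1 Identification

With a constant effect $\beta\in[-1,1]$ and a constant trend $\gamma\in[-1,1]$, the model of Vo et al. is
$$E(Y_1^{d^*}\mid X,Z)=E(Y_0^d\mid X,Z)\,e^{\beta(d^*-d)+\gamma}.\tag{1}$$
Put $u=e^{-\beta}$, $w=e^\gamma$ and $\theta=(u,w)\in\Theta=[1/e,e]^2$. Their causal assumptions, for either the population effect or the effect among the exposed, lead to
$$E\big(Y_1u^{D_1}-wY_0u^{D_0}\mid X,Z\big)=0.\tag{2}$$
We take (2) as our starting point. Define
$$A_{tz}(x)=E\{Y_t(1-D_t)\mid X=x,Z=z\},\qquad B_{tz}(x)=E(Y_tD_t\mid X=x,Z=z).$$
When the outcome means are positive, (2) says that
$$\mu_{tz}(x):=A_{tz}(x)+uB_{tz}(x)=a(x)\,v(x)^z\,w^t$$
for positive functions $a$ and $v$. The function $a$ is the baseline mean outcome without exposure, and $v$ is the direct effect of the instrument.

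Let $\rho_{tz}=uB_{tz}/\mu_{tz}$. Under the causal assumptions this equals $E(D_tY_t^0\mid x,z)/E(Y_t^0\mid x,z)$, a risk-weighted exposure prevalence. The multiplicative counterpart of the Wald denominator is
$$S(x)=\{\rho_{11}(x)-\rho_{01}(x)\}-\{\rho_{10}(x)-\rho_{00}(x)\}.$$

**Assumption 2 (Relevance with known direction).** $S(x)\ge\kappa>0$ for all $x$.

For example, suppose that unmeasured confounders $U_0,U_1$ have a common distribution given $(X,Z)$ that does not depend on $Z$. Suppose also that $E(Y_t^0\mid D_t,U_t,X,Z)=g(U_t,X)v(X)^Zw^t$. The four $\rho_{tz}$ then average $P(D_t=1\mid U_t,X,Z)$ with the same weights. Assumption 2 holds if the instrument raises the exposure trend by at least $\kappa$ at each level of the covariates and confounder.

**Proposition 1.** *If the outcome means are positive, at most one $\theta$ satisfies (2) and Assumption 2.*

Equation (2) alone may have two solutions, and Assumption 2 says which one is causal.

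### 3.2 Estimation without baseline covariates

Since $Z$ is randomized, one may try to ignore $X$. The equation of Vo et al. is then $q(y)=0$, where
$$q(y)=E(Y_1y^{D_1}\mid Z=1)\,E(Y_0y^{D_0}\mid Z=0)-E(Y_0y^{D_0}\mid Z=1)\,E(Y_1y^{D_1}\mid Z=0).$$
We still have $q(u)=0$. However, with $\bar v=E(av)/E(a)$,
$$q'(u)=\frac{w\,E(a)}{u}\Big[E(avS)+E\{a\,(v-\bar v)(\rho_{10}-\rho_{00})\}\Big].$$
The second term is a weighted covariance between the direct effect and the background exposure trend. It can cancel or reverse the first term. The covariates are thus needed to preserve the relevance of the instrument, although they are not needed for its validity.

If $v$ were known, one could multiply the residual in (2) by the instrument functions $Z-(1-Z)v(X)$ and $1-Z$. The Jacobian of these two equations is triangular, with diagonal entries $wE(avS)/(2u)$ and $-E(a)/2$. The sandwich variance is therefore $O(\kappa^{-2})$ whenever $a$ and $v$ are bounded away from zero and infinity. Local asymptotic theory thus suggests the same sample size as in Section 2.

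### 3.3 Estimation with baseline covariates

Let $|x-x'|$ denote maximum-norm distance, and let $0\le\alpha\le s\le1$ with $s>0$.

**Assumption 3 (Smoothness).** The functions $a$ and $v$ take values in $[1/L,L]$. Moreover,
$$|v(x)-v(x')|\le L|x-x'|^s,\qquad |g(x)-g(x')|\le L|x-x'|^\alpha\quad\text{for } g\in\{a,\rho_{00},\rho_{01},\rho_{10},\rho_{11}\}.$$

When $\alpha=0$, only the direct effect has to be smooth. Let $\mathcal M$ be the set of laws satisfying (2) and Assumptions 1–3. Write $\sigma=s+\alpha$ and
$$r_n=\frac1{\kappa\sqrt n}+\frac{\kappa^{-(p+4\alpha)/(2\sigma)}}{n},\qquad n_*=\max\big\{\kappa^{-2},\ \kappa^{-1-p/(2\sigma)}\big\}.$$
The positive constants $c,C,\kappa_0$, and those implicit in $\asymp$, depend only on $(p,s,\alpha,L,\delta)$.

**Setting 1: trend known.** Let $\mathcal R_0$ be the infimum of the radii $r$ for which some estimator satisfies $P(|\hat\beta-\beta|>r)\le\delta$ under every law in $\mathcal M$ with $\gamma=0$.

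**Theorem 1.** *Suppose that $s\ne p/4$ and $0<\kappa\le\kappa_0$. For all $n$,*
$$\mathcal R_0\asymp\min(1,r_n).$$

When $s<p/4$, a fixed small error thus requires polynomially more than $\kappa^{-2}$ observations, even though $\beta$ is the only unknown in (2).

**Setting 2: trend unknown.** For $k=1,2$, let $\mathcal R_k$ be the infimum of the radii $r$ for which some estimators $\hat\beta_1,\dots,\hat\beta_k$ satisfy
$$\sup_{P\in\mathcal M}P\Big(\min_{l\le k}|\hat\beta_l-\beta|>r\Big)\le\delta.$$
The constant estimator $\hat\beta=0$ gives $\mathcal R_1\le1$.

**Theorem 2.** *Suppose that $s\ne p/4$ and $0<\kappa\le\kappa_0$.*

*(i) For all $n$, $\mathcal R_2\asymp\min(1,r_n)$.*

*(ii) If $n\le c\,n_*$, then $\mathcal R_1=1$. In fact, for every test of $\beta=1$ against $\beta=-1$ in $\mathcal M$, the two worst-case error probabilities sum to at least $0.9$.*

*(iii) If $n\ge C\,n_*$, then $\mathcal R_1\asymp r_n$.*

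Some consequences deserve mention. First, if $\alpha<s$ and $\sigma<p/2$, then at $n\asymp n_*$,
$$r_n\asymp\kappa^{(p-2\sigma)/(4\sigma)}+\kappa^{(s-\alpha)/\sigma}.$$
Both exponents are positive. Multiplying the sample size by a constant therefore takes the minimax error from its trivial value to a power of $\kappa$.

Second, parts (i) and (ii) locate the difficulty. Just below $n_*$ in this regime, the data can place $\beta$ in one of two very short intervals, but cannot reliably say which.

Third, the lower bounds hold in every larger model. This includes the specifications of Vo et al. in which the effect is linear in $X$, and the trend is either unspecified or belongs to a parametric family containing the constants. The lower bounds also hold at $s=p/4$.

We now describe estimators that attain these rates. Choose a small constant $\varepsilon$, then a large constant $M$, and put $R=Mr_n$. If $R>1$, report $\hat\beta=0$. Otherwise define
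$$j(\Delta)=\min\{j\ge0:\Delta2^{-j\sigma}\le\varepsilon\kappa\},\qquad J=j(3),\qquad\lambda_j=2^{-2js+\eta\min(j,J-j)},$$
where $\eta=\frac12\min(2s,|p/2-2s|)$. Let $K_j(x,x')$ equal $2^{jp}$ if $x$ and $x'$ lie in the same dyadic cube of side $2^{-j}$, and zero otherwise. Put $K=\sum_{j=0}^J\lambda_jK_j$.

The residual in (2) is $\zeta(\theta)^TV$, where
$$\zeta(\theta)=(1,u,-w,-uw)^T,\qquad V=\big(Y_1(1-D_1),\,Y_1D_1,\,Y_0(1-D_0),\,Y_0D_0\big)^T.$$
Compute the symmetric $4\times4$ matrix
$$\hat\Sigma=\frac4{n(n-1)}\sum_{i\ne i'}K(X_i,X_{i'})\,1(Z_i=Z_{i'})\,V_iV_{i'}^T$$
and the compact set
$$\mathcal C=\Big\{\theta'\in\Theta:\ |\mathbf c^T\hat\Sigma\zeta(\theta')|\le\tfrac R4\big(\mathbf c^T\hat\Sigma\mathbf c+\varepsilon^2\kappa^2\big)\text{ for all unit vectors }\mathbf c\Big\}.$$

In Setting 1, estimate $u$ by the smallest $u'$ with $(u',1)\in\mathcal C$. In Setting 2, the list of two values consists of the smallest and largest first coordinates in $\mathcal C$, denoted $u_-$ and $u_+$. If the relevant set is empty, use the value one. Estimates of $u$ are converted to $\beta$ by taking minus the logarithm.

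To choose between $u_-$ and $u_+$, we apply the quadratic of Section 3.2 to matched pairs:
$$\hat q_j(y)=\frac4{n(n-1)}\sum_{i\ne i'}K_j(X_i,X_{i'})Z_i(1-Z_{i'})\big\{Y_{1i}Y_{0i'}y^{D_{1i}+D_{0i'}}-Y_{0i}Y_{1i'}y^{D_{0i}+D_{1i'}}\big\}.$$
For a quadratic $Q(y)=Q_0+Q_1y+Q_2y^2$, write $Q[y,y']=Q_0+Q_1(y+y')/2+Q_2yy'$ for its polar form. Let $\Delta=u_+-u_-$. Select $u_-$ if $\Delta\le4R$, or if
$$\max_{y\in[u_-,u_-+R]}\ \min_{y'\in[u_+-R,u_+]}\hat q_{j(\Delta)}[y,y']>0.\tag{3}$$
Otherwise select $u_+$. The matching is finer when the two candidates are farther apart.

## 4 An example

The laws used for the lower bounds arise from causal mechanisms of the kind for which model (1) was proposed.

**Proposition 2.** *The lower bounds in Theorems 1 and 2 hold within the following class. The covariates are uniform and the outcomes are binary. There are binary confounders $U_0,U_1$ such that:*

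*(a) $P(U_t=1\mid X,Z)=1/2$;*

*(b) given $U_t$ and all earlier variables, $D_t$ takes both values with positive probability and is independent of $Y_t^d$, whose mean is $2U_t\,a(X)v(X)^Ze^{\gamma t+\beta d}$;*

*(c) the difference-in-differences over $(t,z)$ of $P(D_t=1\mid U_t=l,X=x,Z=z)$ equals $\kappa$ for every $l$ and $x$.*

*If the Hölder conditions are dropped, the conclusion of Theorem 2(ii) holds for every $n$ and every $\kappa\le\kappa_0$.*

These mechanisms satisfy (1) and sequential ignorability, with no unmeasured modifier of the risk ratio. The last assertion is an instance of the curse of dimensionality described by Robins and Ritov (1997). Here it occurs although the instrument is randomized and the structural model has only two parameters.

For a numerical illustration, take six covariates, a Lipschitz direct effect and no other smoothness. Then $p=6$, $s=1$, $\alpha=0$ and $r_n=(\kappa\sqrt n)^{-1}+(n\kappa^3)^{-1}$.

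**Table 1.** Order of the sample size for a fixed small error, as $\kappa\to0$.

| Model | Values reported | Sample size |
|---|---|---|
| Additive | one | $\kappa^{-2}$ suffices |
| Multiplicative, $\gamma=0$ known | one | $\kappa^{-3}$, necessary and sufficient |
| Multiplicative, $\gamma$ unknown | two | $\kappa^{-3}$, necessary and sufficient |
| Multiplicative, $\gamma$ unknown | one | $\kappa^{-4}$, necessary and sufficient |

In the last row, $c\kappa^{-4}$ observations do not reliably reveal the sign of the effect, while $C\kappa^{-4}$ observations give an error of order $\kappa$.

## 5 Extension to repeated cross-sectional data

Suppose that we observe only $(X,Z,T,D_T,Y_T)$, where $T$ is a fair coin independent of $O$.

**Corollary 1.** *Theorems 1 and 2 hold for this data structure.*

The lower bounds carry over because these data can be generated from panel data. For the upper bounds, replace $(D_t,Y_t)$ by $(D_T,\,2\cdot1(T=t)Y_T)$ in the estimators. This preserves $E(V\mid X,Z)$ and keeps $E(|V|^2\mid X,Z)$ bounded. The proofs use no other property of the conditional law of $V$.

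## 6 Conclusion

Under Assumptions 1–3, with constant effect and trend, $s\ne p/4$ and small $\kappa$, we have found the best error attainable in the multiplicative model, up to constants. A direct effect of the instrument that varies with the covariates can make the required sample much larger than the local variance suggests. When it is smoother than the other nuisance functions and $s+\alpha<p/2$, choosing the causal root takes polynomially more data than locating the candidates. In that range of sample sizes, reporting both candidates has a guarantee that no single estimate can match.

Several questions remain. Our estimators use $\kappa$, $L$ and the smoothness exponents, and we have not studied adaptation or practical tuning. The upper bounds do not cover $s=p/4$, smoothness above one, or covariate-dependent effects and trends.

## References

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14, 57–67.

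Antoine, B. and Lavergne, P. (2014). Conditional moment models under semi-strong identification. *Journal of Econometrics* 182, 59–69.

Burgess, S., Granell, R., Palmer, T. M., Sterne, J. A. C. and Didelez, V. (2014). Lack of identification in semiparametric instrumental variable models with binary outcomes. *American Journal of Epidemiology* 180, 111–119.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

Le, T. T. K., Sbidian, E. and Vo, T.-T. (2026). Instrumented difference-in-differences under case-control sampling. arXiv:2607.02327.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

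Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics – Theory and Methods* 23, 2379–2412.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

Vo, T.-T., Ye, T., Ertefaie, A., Roy, S., Flory, J., Hennessy, S., Vansteelandt, S. and Small, D. S. (2024). Structural mean models for instrumented difference-in-differences. *Electronic Journal of Statistics* 18, 5132–5155. Our description follows the 2022 preprint, arXiv:2209.10339.

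Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.

Ye, T., Ertefaie, A., Flory, J., Hennessy, S. and Small, D. S. (2023). Instrumented difference-in-differences. *Biometrics* 79, 569–581.

# Supplementary Materials

## A Identification

For fixed $x$, consider the observed-data polynomial
$$q_x(y)=(A_{11}+yB_{11})(A_{00}+yB_{00})-(A_{01}+yB_{01})(A_{10}+yB_{10}).$$
If $(u,w)$ satisfies (2), then $q_x(u)=0$ and $q_x'(u)=a^2vwS/u$. A polynomial of degree at most two has at most one root with positive derivative. Assumption 2 therefore determines $u$, and then $w=\mu_{10}/\mu_{00}$. This proves Proposition 1. ∎

## B Lower bounds

Throughout this section, $X$ is uniform, $Z$ is an independent fair coin, and $W=(D_0,Y_0,D_1,Y_1)\in\{0,1\}^4$. We write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and the total variation distance is at most $H$.

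### B.1 A bound for mixtures

Let $\psi(y)=\cos(\pi y/2)\,1(|y|<1)$. For $0<h\le1$ and independent fair signs $\epsilon_l$, define
$$\xi(x)=\sum_{l\in\mathbb Z^p}\epsilon_l\prod_{i=1}^p\psi(x_i/h-l_i).$$
The squares of the integer translates of $\psi$ sum to one. Hence, for every $x$,
$$E_\xi\,\xi(x)=0,\qquad E_\xi\,\xi(x)^2=1.\tag{4}$$
At most $2^p$ terms are nonzero at any point. Therefore $|\xi|\le C$ and $|\xi(x)-\xi(x')|\le C(|x-x'|/h)^t$ for all $t\in[0,1]$.

**Lemma 1.** *Consider two families of conditional laws of $W$,*
$$\bar\Pi(W\mid Z)\{1+f(W,Z,\xi(X))\}\quad\text{and}\quad\bar\Pi(W\mid Z)\{1+f'(W,Z,\xi(X))\}.$$
*Suppose that $E_\xi f=E_\xi f'=0$ at every $(W,Z,X)$, that $|f|,|f'|\le b_1\le1/2$, and that $|f-f'|\le b_2$. There is $c_p>0$ such that, if $nh^p\le c_p$, the two laws of $n$ observations, averaged over $\xi$, satisfy*
$$H^2\le Cn^2h^pb_1^2b_2^2.$$

*Proof.* Condition on all $(X_i,Z_i)$, which have the same law under both mixtures. Join two observations when $|X_i-X_{i'}|<2h$. Different connected components depend on disjoint sets of signs, so they are independent under both mixtures. A singleton has law $\bar\Pi$ under both.

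A component of size $m\ge2$ has likelihood ratios $\Lambda=E_\xi\prod_i(1+f_i)$ and $\Lambda'=E_\xi\prod_i(1+f_i')$ with respect to the product of $\bar\Pi$. On expanding the products, the terms of degree zero and one agree. Hence
$$|\Lambda-\Lambda'|\le\sum_{k=2}^m\binom mk k\,b_1^{k-1}b_2\le4^mb_1b_2.$$
Since $\Lambda\ge2^{-m}$, the component contributes at most $32^mb_1^2b_2^2$ to $H^2$.

A union bound over spanning trees shows that the expected number of components of size $m$ is at most
$$\binom nm m^{m-2}(4h)^{p(m-1)}\le e^mn\{n(4h)^p\}^{m-1}.$$
For small $c_p$, the resulting sum over $m\ge2$ is geometric and is bounded by a constant times its first term. ∎

### B.2 A family of laws

Let $c_0$ be a small constant, $\kappa\le\kappa_0:=c_0^2$, and
$$h=(\kappa/c_0^2)^{1/\sigma},\qquad b=c_0h^\alpha.$$
Then $\kappa\le\kappa/b=c_0h^s\le b\le c_0$. Put $\nu=1/50$.

The construction takes as input $(u,w)\in\Theta$, numbers $\bar A_t,\bar B_t\in[\nu,2\nu]$, and numbers $\dot A_t,\dot B_t$, such that
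$$\bar A_t+u\bar B_t=w^t\bar a,\qquad\dot A_t+u\dot B_t=w^t\dot a\qquad(t=0,1)$$
for some $\bar a,\dot a$. Define
$$k_t=\frac{u(\dot B_t-\bar B_t\dot a/\bar a)}{w^t\bar a},\qquad\omega=\frac\kappa{k_0-k_1}.$$
In our applications the inputs are bounded and $|k_0-k_1|$ is bounded away from zero, so $|\omega|\le C\kappa$.

In the arm $Z=0$, set
$$A_{t0}=\bar A_t+b\xi\dot A_t,\qquad B_{t0}=\bar B_t+b\xi\dot B_t,\qquad a=\bar a+b\xi\dot a.$$
In the arm $Z=1$, set
$$v=1+\omega\Big(\frac\xi b-\frac{\dot a}{\bar a}\Big),\qquad A_{t1}=v\,(A_{t0}+\omega k_tw^ta),\qquad B_{t1}=v\,(B_{t0}-\omega k_tw^ta/u).$$
Then $A_{tz}+uB_{tz}=av^zw^t$ and $\rho_{t1}=\rho_{t0}-\omega k_t$. Thus (2) holds and $S\equiv\kappa$. We also have
$$|A_{t1}-A_{t0}|+|B_{t1}-B_{t0}|\le C\kappa/b,\qquad|A_{tz}-\bar A_t|+|B_{tz}-\bar B_t|\le Cb.\tag{5}$$

The $s$-Hölder constant of $v$ is at most $C(\kappa/b)h^{-s}=Cc_0$. The $\alpha$-Hölder constants of $a$ and $\rho_{tz}$ are at most $Cbh^{-\alpha}=Cc_0$. Since $\bar a\ge\nu$, Assumption 3 holds for small $c_0$.

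By (4),
$$E_\xi(av)=\bar a,\qquad E_\xi(vB_{t0})=\bar B_t+\omega(\dot B_t-\bar B_t\dot a/\bar a).$$
Substituting the definition of $k_t$ gives
$$E_\xi B_{tz}=\bar B_t,\qquad E_\xi A_{tz}=\bar A_t\qquad\text{for all }t,z,x.\tag{6}$$

It remains to specify the joint law of $W$. Let $\Pi_{tz}$ be the law of $(D_t,Y_t)$ that gives mass $A_{tz}$ to $(0,1)$, mass $B_{tz}$ to $(1,1)$, and mass $1/2+\kappa tz$ to $\{D_t=1\}$. Define $\bar\Pi_{tz}$ in the same way from $\bar A_t,\bar B_t$. Given $(X,Z)=(x,z)$, let $W$ have law
$$\Pi_{0z}\otimes\bar\Pi_{1z}+\bar\Pi_{0z}\otimes\Pi_{1z}-\bar\Pi_{0z}\otimes\bar\Pi_{1z}.\tag{7}$$
This has the required margins. It equals $(\bar\Pi_{0z}\otimes\bar\Pi_{1z})(1+f)$, where
$$f=(\Pi_{0z}/\bar\Pi_{0z}-1)+(\Pi_{1z}/\bar\Pi_{1z}-1).$$
All masses of $\bar\Pi_{tz}$ are at least $\nu$. By (5) and (6), $E_\xi f=0$ and $|f|\le Cb\le1/2$ for small $c_0$. Every realization of $\xi$ therefore gives a law in $\mathcal M$.

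### B.3 The lower bound $\min(1,r_n)$

For $u\in[1/e,e]$, take
$$w=1,\qquad\bar A_t=\bar B_t=\nu,\qquad\bar a=\nu(1+u),\qquad(\dot A_t,\dot B_t)=t\bar a\,(1,-1/u).$$
Then $\dot a=0$, $k_t=-t$ and $v=1+\kappa\xi/b$, so that
$$A_{tz}=v^z\{\nu+t\bar a(b\xi-\kappa z)\},\qquad B_{tz}=v^z\{\nu-(t\bar a/u)(b\xi-\kappa z)\}.\tag{8}$$
The law $\bar\Pi$ does not depend on $u$. Changing $u$ by $\Delta$ changes (8) by at most $Cb\Delta$. If $nh^p\le c_p$, Lemma 1 gives
$$H^2\le Cn^2h^pb^4\Delta^2\le Cn^2\kappa^{(p+4\alpha)/\sigma}\Delta^2.\tag{9}$$

For a second family, replace $\xi$ by zero in (8), so that $v=1$, and again use (7). These laws belong to $\mathcal M$ and have $S\equiv\kappa$. Their masses are bounded below, and change by at most $C\kappa\Delta$ when $u$ changes by $\Delta$. For $n$ observations, therefore,
$$H^2\le Cn\kappa^2\Delta^2.\tag{10}$$

The ratio of the second term of $r_n$ to the first is a constant times $h^{s-\alpha}(nh^p)^{-1/2}$. It is bounded when $nh^p>c_p$, so (10) suffices in that case. Otherwise we use the family corresponding to the larger term. In both cases, for $\Delta=c\min(1,r_n)$ with $c$ small, we obtain three mixtures with $\gamma=0$ and
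$$u\in\{1,\,1+\Delta,\,1+2\Delta\},$$
whose pairwise total variation distances are at most $1/20$.

The three values of $\beta$ are at least $\Delta/2$ apart. Two reported values can be within $\Delta/5$ of at most two of them. Under the first mixture, one of the three is therefore missed with probability at least $1/3$. Under its own mixture it is missed with probability at least $1/3-1/20>\delta$. Hence $\mathcal R_0$, $\mathcal R_1$ and $\mathcal R_2$ are all at least $\Delta/5$. ∎

### B.4 Proof of Theorem 2(ii)

If $\sigma\ge p/2$, then $n_*=\kappa^{-2}$, and (10) with $u=1/e$ and $u=e$ gives $H^2\le Cn/n_*$.

Now suppose that $\sigma<p/2$. Take
$$u=1/e,\qquad u'=e,\qquad w=\frac{1+2u}{1+u},\qquad w'=\frac{1+2u'}{1+u'},$$
so that $1<w<w'<2$. For both parameter values, use the same inputs
$$\bar A_0=\bar B_0=\bar A_1=\nu,\qquad\bar B_1=2\nu,\qquad(\dot A_t,\dot B_t)=(w')^t(-u,1).$$

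At $(u,w)$, the conditions of B.2 hold with $\bar a=\nu(1+u)$ and $\dot a=0$. Here $k_t=u(w'/w)^t/\bar a$, so $k_0\ne k_1$.

At $(u',w')$, they hold with $\bar a=\nu(1+u')$ and $\dot a=u'-u$. Here
$$k_t=\frac{u'}{\bar a}\Big\{1-\frac{(u'-u)\bar B_t}{(w')^t\bar a}\Big\},$$
and $k_0\ne k_1$ because $w'\ne2$.

For each $\xi$, the two laws coincide in the arm $Z=0$. By (5), they differ by at most $C\kappa/b$ in the arm $Z=1$. Also $nh^p\le Cn\kappa^{p/\sigma}\le Cn/n_*$, because $p/\sigma\ge1+p/(2\sigma)$. For small $n/n_*$, Lemma 1 applies with $b_1=Cb$ and $b_2=C\kappa/b$, and gives
$$H^2\le Cn^2h^p\kappa^2\le C(n/n_*)^2.$$

In either case, the total variation distance is at most $0.1$ when $n\le cn_*$. This proves the statement about tests. If $\mathcal R_1<1$, the sign of an estimator would give a test whose errors sum to at most $2\delta\le1/2$, a contradiction. ∎

### B.5 Proof of Proposition 2

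Take any law constructed above. At time $t$, let $A^*$, $B^*$ and $P^*$ be the probabilities of $\{D_t=0,Y_t=1\}$, $\{D_t=1,Y_t=1\}$ and $\{D_t=1\}$ given the observed past. The observed past is $(X,Z)$ at time zero and $(X,Z,D_0,Y_0)$ at time one. Write $\mu=\mu_{tZ}(X)$.

Given all earlier variables, generate $(U_t,D_t)$ with
$$P(U_t=1,D_t=0)=\frac{A^*}{2\mu},\qquad P(U_t=1,D_t=1)=\frac{uB^*}{2\mu},\qquad P(D_t=1)=P^*.$$
By (5) and (7), these numbers are within $Cc_0$ of $(1-\bar\rho_t)/2$, $\bar\rho_t/2$ and $1/2$. Here $\bar\rho_t=u\bar B_t/(w^t\bar a)$ is bounded away from zero and one. All four joint probabilities are thus positive for small $c_0$.

Next generate $Y_t^d$, conditionally independently of $D_t$, as Bernoulli with mean $2U_t\mu e^{\beta d}$. This mean is below one because $\nu=1/50$ and $c_0$ is small. Since $ue^\beta=1$, setting $Y_t=Y_t^{D_t}$ reproduces $A^*$, $B^*$ and $P^*$, and hence the observed law. This gives (b).

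Averaging over the past given $(X,Z)$ gives (a), together with
$$P(D_t=1\mid U_t=1,x,z)=\rho_{tz},\qquad P(D_t=1\mid U_t=0,x,z)=1+2\kappa tz-\rho_{tz}.$$
Both have difference-in-differences $\kappa$, which gives (c).

Finally, without the Hölder conditions we may take $b=c_0$ and any $h>0$ in the two-root construction of B.4. The bound $H^2\le Cn^2h^p\kappa^2$ then tends to zero with $h$. ∎

## C Upper bounds

Fix a law in $\mathcal M$ with parameter $\theta=(u,w)$. We may assume that $R\le1$, since otherwise the constant estimator has the required error. It suffices to bound errors in $u$, because the logarithm is Lipschitz on $[1/e,e]$. In this section, $c$ and $C$ do not depend on $\varepsilon$ or $M$, and $C_\varepsilon$ does not depend on $M$.

### C.1 Weighted averages over cubes

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ that have positive probability. Write
$$g[I]=E\{g(X)1(X\in I)\},\qquad\langle g,g'\rangle_j=2^{jp}\sum_{I\in\mathcal D_j}g[I]g'[I],\qquad\|g\|_*^2=\sum_{j=0}^J\lambda_j\langle g,g\rangle_j.$$
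Assumption 1 and the Cauchy–Schwarz inequality give
$$P(X\in I)\le L2^{-jp},\qquad\sum_{I\in\mathcal D_j}|g[I]|\le\langle g,g\rangle_j^{1/2}.$$
In particular, $\langle1,1\rangle_j\ge1$. Summing geometric series gives
$$\sum_j\lambda_j\le C,\qquad\sum_j2^{-2js}/\lambda_j\le C,\qquad\sum_j\lambda_j2^{jp/2}\le C\{1+2^{J(p/2-2s)}\}.\tag{11}$$
This is the only place where $s\ne p/4$ is needed. Since $2^J\le C_\varepsilon\kappa^{-1/\sigma}$ and $1/n\le\kappa^2r_n^2\le\kappa^2r_n$, it follows that
$$\tau:=n^{-1}\sum_j\lambda_j2^{jp/2}\le C_\varepsilon\kappa^2r_n.\tag{12}$$

Define $v_j=(av)[I]/a[I]$ on each $I\in\mathcal D_j$. Then
$$\{(v-v_j)a\}[I]=0,\qquad|v-v_j|\le C2^{-js}.\tag{13}$$

**Lemma 2.** *Let $0\le j\le J$.*

*(a) If the supremum norm and $\alpha$-Hölder constant of $g$ are at most $C$, then $\sum_{I\in\mathcal D_j}|\{(v-v_j)g\}[I]|\le C2^{-j\sigma}$.*

*(b) For every bounded $g$, $\sum_{I\in\mathcal D_j}|\{(v_J-v_j)g\}[I]|\le C\|g\|_*$ and $|Eg|+|E(v_Jg)|\le C\|g\|_*$.*

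*Proof.* For (a), choose $x_I\in I$. By (13), we may replace $g$ on $I$ by $g-a\,g(x_I)/a(x_I)$. This function is bounded by $C2^{-j\alpha}$ on $I$, and the second part of (13) gives the claim.

For (b), use $|v_l-v_{l-1}|\le C2^{-ls}$ and telescope. The sum is at most $C\sum_{l=j+1}^J2^{-ls}\langle g,g\rangle_l^{1/2}$, which is at most $C\|g\|_*$ by (11) and Cauchy–Schwarz. The last assertion follows from the case $j=0$, because $v_0$ is a bounded constant and $\lambda_0=1$. ∎

By Assumption 3, every $A_{tz}$ and $B_{tz}$ satisfies the hypothesis of (a).

### C.2 The set $\mathcal C$

Let $g_z(x)=E(V\mid X=x,Z=z)$ and $\Sigma=E\hat\Sigma$. Then
$$\|\mathbf c\|_\Sigma^2:=\mathbf c^T\Sigma\mathbf c=\sum_{z=0}^1\|\mathbf c^Tg_z\|_*^2,\qquad\Sigma\zeta(\theta)=0.$$

**Lemma 3.** *For small $\varepsilon$ and large $M$, the following holds with probability at least $1-\delta/2$. The set $\mathcal C$ contains $\theta$, and any $\theta_1,\theta_2\in\mathcal C$ with $|u_1-u_2|\ge R$ satisfy*
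$$|w_1-w_2|\le C|u_1-u_2|,\qquad\|\zeta(\theta_1)-\zeta(\theta_2)\|_\Sigma\le C\varepsilon\kappa|u_1-u_2|.\tag{14}$$

*Proof.* A second-order U-statistic with kernel $G(O,O')$ has variance at most
$$\frac Cn\Big[E\{E(G\mid O)^2\}+E\{E(G\mid O')^2\}\Big]+\frac C{n^2}EG^2.\tag{15}$$
For the statistic $\mathbf c^T\hat\Sigma\mathbf c'$,
$$E(G\mid O)=2(\mathbf c^TV)\sum_j\lambda_j2^{jp}(\mathbf c'^Tg_Z)[I_j(X)],$$
where $I_j(X)$ is the cube of $\mathcal D_j$ containing $X$. Its second moment is at most $C\|\mathbf c'\|_\Sigma^2$ for unit $\mathbf c$, by Cauchy–Schwarz, (11) and Assumption 1. Also $EK_j^2\le L2^{jp}$. Hence, for unit vectors,
$$\operatorname{var}(\mathbf c^T\hat\Sigma\mathbf c')\le C\{(\|\mathbf c\|_\Sigma^2+\|\mathbf c'\|_\Sigma^2)/n+\tau^2\}.$$

Apply Chebyshev's inequality to the entries of $\hat\Sigma$ in an orthonormal eigenbasis $\mathbf e_1,\dots,\mathbf e_4$ of $\Sigma$. Then expand in that basis, using $\sum_l|\mathbf c^T\mathbf e_l|\,\|\mathbf e_l\|_\Sigma\le2\|\mathbf c\|_\Sigma$ and $\|\zeta(\theta)\|_\Sigma=0$. With probability at least $1-\delta/2$, simultaneously for all unit $\mathbf c$,
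$$|\mathbf c^T(\hat\Sigma-\Sigma)\mathbf c|+|\mathbf c^T\hat\Sigma\zeta(\theta)|\le C\Big(\frac{\|\mathbf c\|_\Sigma}{\sqrt n}+\tau\Big)\le\frac R8\big(\|\mathbf c\|_\Sigma^2+\varepsilon^2\kappa^2\big).$$
The last step holds for large $M$, by (12) and $2\varepsilon\kappa\|\mathbf c\|_\Sigma\le\|\mathbf c\|_\Sigma^2+\varepsilon^2\kappa^2$. On this event,
$$\mathbf c^T\hat\Sigma\mathbf c+\varepsilon^2\kappa^2\ge\tfrac12\big(\|\mathbf c\|_\Sigma^2+\varepsilon^2\kappa^2\big),\tag{16}$$
and therefore $\theta\in\mathcal C$.

Now write $\zeta(\theta_1)-\zeta(\theta_2)=\ell\mathbf c$, with $\mathbf c$ a unit vector and $\ell\ge|u_1-u_2|\ge R$. Membership of both points in $\mathcal C$ gives
$$\ell\,\mathbf c^T\hat\Sigma\mathbf c\le\tfrac\ell2\big(\mathbf c^T\hat\Sigma\mathbf c+\varepsilon^2\kappa^2\big).$$
Thus $\mathbf c^T\hat\Sigma\mathbf c\le\varepsilon^2\kappa^2$, and (16) yields $\|\mathbf c\|_\Sigma\le2\varepsilon\kappa$. Next,
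$$\ell\,E(\mathbf c^Tg_0)=(u_1-u_2)E(B_{10}-w_1B_{00})-(w_1-w_2)E(A_{00}+u_2B_{00}).$$
The last expectation is at least $e^{-2}/L$, and $|E(\mathbf c^Tg_0)|\le\|\mathbf c\|_\Sigma$. Hence
$$|w_1-w_2|\le C|u_1-u_2|+C\varepsilon\kappa\ell.$$
Since $\ell\le C(|u_1-u_2|+|w_1-w_2|)$, for small $\varepsilon$ we obtain $\ell\le C|u_1-u_2|$. Both parts of (14) follow. ∎

We work on the event of Lemma 3 from now on.

### C.3 Proof of the upper bounds in Theorems 1 and 2(i)

Put $N_z=B_{1z}-wB_{0z}$. By Assumptions 2 and 3,
$$N_1-vN_0=avwS/u\ge c\kappa.\tag{17}$$
For $\theta'=(u',w')$, write $\Delta_u=u'-u$ and $\Delta_w=w'-w$. The conditional mean of the residual at $\theta'$ is
$$\Gamma_z:=\zeta(\theta')^Tg_z=\Delta_uN_z-\Delta_w(av^z+\Delta_uB_{0z}).\tag{18}$$
Define $G_0(\theta')=E\Gamma_0$ and $G_1(\theta')=E(\Gamma_1-v_J\Gamma_0)$. By (13) and (18),
$$G_0=\Delta_uEN_0-\Delta_w(Ea+\Delta_uEB_{00}),\qquad G_1=\Delta_u(F-\Delta_wF'),$$
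where $F=E(N_1-v_JN_0)$ and $F'=E(B_{01}-v_JB_{00})$.

Since $2^{-J\sigma}\le\varepsilon\kappa$, (17) and Lemma 2(a) give $F\ge c\kappa$ for small $\varepsilon$. Lemmas 2(b) and 3 give
$$|G_l(\theta_1)-G_l(\theta_2)|\le C\varepsilon\kappa|u_1-u_2|\qquad(l=0,1)\tag{19}$$
whenever $\theta_1,\theta_2\in\mathcal C$ and $|u_1-u_2|\ge R$. Note also that $G_0(\theta)=G_1(\theta)=0$.

**Known trend.** If $(u',w)\in\mathcal C$ and $|\Delta_u|\ge R$, then (19) gives $F\le C\varepsilon\kappa$. This is impossible for small $\varepsilon$. Every such $u'$ is therefore within $R$ of $u$, which completes the proof of Theorem 1.

**Unknown trend.** Eliminate $\Delta_w$ by setting
$$\phi(u'):=(Ea+\Delta_uEB_{00})\,G_1-\Delta_uF'G_0=F\,Ea\,\Delta_u+(F\,EB_{00}-F'EN_0)\,\Delta_u^2.$$
This is a quadratic in $u'$ alone, with $\phi'(u)=F\,Ea\ge c\kappa$.

We know that $u_-\le u\le u_+$. Suppose that both endpoints are at distance at least $R$ from $u$. Choose points of $\mathcal C$ with first coordinates $u_-$ and $u_+$. Then (19) applies to every pair among these two points and $\theta$, and $|G_l|\le C\varepsilon\kappa$ at all three.

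The coefficients of $G_0$ and $G_1$ in $\phi$ are bounded and Lipschitz in $u'$. Each of the three secant slopes of $\phi$ is therefore at most $C\varepsilon\kappa$ in absolute value. But every quadratic satisfies
$$\phi'(u)=\frac{\phi(u_+)-\phi(u)}{u_+-u}+\frac{\phi(u)-\phi(u_-)}{u-u_-}-\frac{\phi(u_+)-\phi(u_-)}{u_+-u_-}.$$
This contradicts $\phi'(u)\ge c\kappa$ for small $\varepsilon$. Hence one of $u_-,u_+$ is within $R$ of $u$, which completes the proof of Theorem 2(i). ∎

### C.4 Proof of the upper bound in Theorem 2(iii)

If $\Delta=u_+-u_-\le4R$, either endpoint has error at most $4R$. Suppose that $\Delta>4R$, and let $j=j(\Delta)\le J$. By C.3, $u$ is within $R$ of one endpoint. The other endpoint gives a point $\theta'\in\mathcal C$ with $R\le|\Delta_u|\le\Delta$.

*Step 1: the matched quadratic increases at $u$.* For each fixed level $j$, let $q_j=E\hat q_j$. Then
$$q_j(y)=\langle A_{11}+yB_{11},A_{00}+yB_{00}\rangle_j-\langle A_{01}+yB_{01},A_{10}+yB_{10}\rangle_j.$$
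Thus $q_j(u)=\langle wav,a\rangle_j-\langle av,wa\rangle_j=0$, and
$$q_j'(u)=\langle a,N_1\rangle_j-\langle av,N_0\rangle_j=\langle a,N_1-vN_0\rangle_j+\langle a,(v-v_j)N_0\rangle_j.$$
The first term is at least $c\kappa$, by (17) and $\langle1,1\rangle_j\ge1$. Since $2^{jp}a[I]\le C$, the second is at most $C\sum_{I\in\mathcal D_j}|\{(v-v_j)N_0\}[I]|$ in absolute value.

To bound this sum, we use the second candidate. Equation (18) at $\theta'$ gives
$$N_0=\frac{\Gamma_0}{\Delta_u}+\frac{\Delta_w}{\Delta_u}\,a+\Delta_wB_{00}.$$
The middle term contributes zero, by (13). The last contributes at most $C\Delta2^{-j\sigma}\le C\varepsilon\kappa$, by (14) and Lemma 2(a).

For the first term, split $v-v_j=(v-v_J)+(v_J-v_j)$. Since $|\Delta_w|\le C|\Delta_u|$, the function $\Gamma_0/\Delta_u$ satisfies the hypothesis of Lemma 2(a). That lemma, at level $J$, bounds the first part by $C\varepsilon\kappa$. Lemma 2(b) and (14) bound the second part by $C\|\Gamma_0\|_*/|\Delta_u|\le C\varepsilon\kappa$.

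For small $\varepsilon$, we conclude that $q_j'(u)\ge c_1\kappa$ for a constant $c_1>0$.

*Step 2: the selection rule.* Since $q_j(u)=0$,
$$q_j[u,y]=q_j[y,u]=\tfrac12q_j'(u)(y-u).$$
The two intervals in (3) are at least $\Delta-2R\ge\Delta/2$ apart. Suppose that
$$\sup_{y,y'\in[1/e,e]}\big|\hat q_j[y,y']-q_j[y,y']\big|<c_1\kappa\Delta/4.\tag{20}$$
If $u$ lies in the lower interval, the choice $y=u$ verifies (3). If $u$ lies in the upper interval, the choice $y'=u$ makes $\hat q_j[y,y']$ negative for every $y$ in the lower interval, so (3) fails. In both cases the selected endpoint is within $R$ of $u$.

*Step 3: the probability of (20).* The level $j$ depends on the data, so we control all possible levels together. Let $\mathcal J=\{j(\Delta):4R<\Delta<3\}$. For $j\in\mathcal J$, let $\Delta_j$ be the infimum of the values $\Delta\in(4R,3)$ with $j(\Delta)=j$. By definition,
$$\Delta_j\ge4R,\qquad\varepsilon\kappa2^{j\sigma}>4R,\qquad\Delta_j\ge\varepsilon\kappa2^{(j-1)\sigma}\ \text{ if }j\ge1.$$
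Hence $\sum_{j\in\mathcal J}\Delta_j^{-2}\le CR^{-2}$.

By (15), each coefficient of $\hat q_j$ has variance at most $C(1/n+2^{jp}/n^2)$. The probability that (20) fails for some $\Delta\in(4R,3)$, with $j=j(\Delta)$, is therefore at most
$$C\sum_{j\in\mathcal J}\frac{1/n+2^{jp}/n^2}{\kappa^2\Delta_j^2}.\tag{21}$$
The terms with numerator $1/n$ sum to at most $C/(n\kappa^2R^2)\le C/M^2$.

If $\sigma\ge p/2$, then $2^{jp}\le C_\varepsilon\kappa^{-2}\le n$ once $n/n_*$ is large. The remaining terms then obey the same bound.

If $\sigma<p/2$, the remaining term at $j=0$ again obeys that bound. Those with $j\ge1$ sum to at most
$$\frac{C_\varepsilon}{n^2\kappa^4}\sum_{j\le J}2^{j(p-2\sigma)}\le\frac{C_\varepsilon\,\kappa^{-2-p/\sigma}}{n^2}=C_\varepsilon\Big(\frac{n_*}n\Big)^2.$$

With $\varepsilon$ fixed, choose $M$ and then $n/n_*$ large enough that (21) is at most $\delta/2$. Together with Lemma 3, this shows that the selected value is within $4R=4Mr_n$ of $u$ with probability at least $1-\delta$.

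Finally, $r_n\le2$ whenever $n\ge n_*$, because $2\alpha\le\sigma$. Section B.3 therefore supplies the matching lower bound. ∎
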